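# THE PRICE OF A FIXED PRIOR: EFFICIENCY VERSUS LOCAL ROBUSTNESS OF BAYES ESTIMATES UNDER KULLBACK–LEIBLER LOSS

Claude

*Autonomous unpublished manuscript*

A statistician trusts a parametric model but wants protection against departures of order $n^{-1/2}$ within a smooth model having $k$ more parameters $b$. We find the best trade-off available to a Bayes estimate of the sampling distribution, under Kullback–Leibler loss, when the prior does not depend on $n$. The prior may be any probability on the set of all distributions. Its limiting local risk, maximized over departures of each given size, is at least that of a prior with density proportional to $|b|^{\gamma-k}$ for some $\gamma>0$, or of a prior concentrated on $b=0$. Estimates that do not come from a fixed prior can do strictly better. For $k=1$, a gain of $\varepsilon$ at the trusted model costs every prior at least $0.28\varepsilon$ nearby, while soft thresholding pays $(\pi/8+o(1))\varepsilon^2$. The same trade-off governs the posterior mean of the median in a location family with one shape parameter, for priors on that family satisfying a doubling condition. For the median, some restriction on the prior is shown to be necessary.

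*Key words and phrases.* Bayes estimate, parametric robustness, superefficiency, exchangeability, predictive distribution, estimation of the median.

**1. Introduction.** Doss (1985) showed that Bayes estimates of a median built from Dirichlet priors can be inconsistent, and he closed by asking for better priors. Such a prior is to be centered at a guess $\alpha_0$ for the error distribution. Its estimate should be tractable, efficient if the guess is right, robust if the guess is slightly wrong, and consistent if the guess is far off.

On the scale $n^{-1/2}$, efficiency and robustness conflict for any estimate (Hájek, 1972), so the question is how well one can be traded for the other. For unrestricted estimates this is the problem of Hodges and Lehmann (1952) and Bickel (1983, 1984); see also Armstrong, Kline and Sun (2025). The optimal compromises are Bayes rules in a Gaussian limit problem, and they correspond to priors that shrink toward the guess as $n$ grows. A prior that expresses an opinion about a population, as in Doss's question, does not change with the sample size. This paper determines what that restriction costs.

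Let $\{P_{\theta,0}\}$, $\theta\in\mathbb R^d$, be the trusted *narrow* model, and let $\{P_{\theta,b}\}$, $b\in\mathbb R^k$, be a smooth *wide* model. Write $K$ for Kullback–Leibler divergence. If $\hat F_n$ estimates the distribution of $n$ i.i.d. observations, put

$$\rho_n(\theta,h)=2n\,E_{\theta,h/\sqrt n}\,K(P_{\theta,h/\sqrt n},\hat F_n)-d.\tag{1.1}$$

For a fixed ball $\Theta_0$, the *risk profile* of the sequence $\hat F_n$ is

$$r(t)=\limsup_{n\to\infty}\ \sup\{\rho_n(\theta,h):\theta\in\Theta_0,\ |h|=t\},\qquad t\ge0.\tag{1.2}$$

Efficient estimation in the narrow model gives $r(t)=t^2$, and in the wide model $r(t)=k$. Thus $k-r(0)$ is the gain at the guess and $\sup_t r(t)-k$ is its price. The Bayes estimate for this loss is the predictive distribution of the next observation.

Under the smoothness assumptions of Section 2, the results are as follows.

(a) A prior with density proportional to $|b|^{\gamma-k}$ has an explicit profile $r_\gamma$, with $r_\gamma(0)=\gamma$. The value $\gamma=0$ stands for a prior on the narrow model.

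(b) For *every* fixed prior with $r(0)<\infty$, parametric or not, there is a $\gamma\le r(0)$ such that $r(t)\ge r_\gamma(t)$ for all $t$. This gives the exact Bayesian trade-off.

(c) Whenever the price of a gain is positive and finite for priors, it is strictly smaller for unrestricted estimates. For $k=1$ and small gains, the first price is at least linear in the gain and the second at most quadratic. Of all admissible, orthogonally equivariant rules in the limit problem, only members of a one-parameter family can be matched by a prior.

(d) In a location family with one shape parameter, the same trade-off holds for the squared error of the posterior mean of the median. Here the prior is required to live on that family and to satisfy a doubling condition.

The idea behind (b) also shows that in coin tossing no fixed prior is asymptotically minimax for Kullback–Leibler loss.

Earlier limitations of Bayes procedures in this setting concern particular kinds of prior. A prior that gives the narrow model positive mass has unbounded normalized maximum risk (Yang, 2005; see also van Erven, Grünwald and de Rooij, 2012). Wu et al. (2024) obtain efficiency and pointwise consistency for nonparametric priors of this kind. A smooth positive density gives no gain, and Hjort (2026) therefore works with priors on the local parameter. I know of no earlier bound of the type (b).

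Several ingredients have precedents. The links between prior mass, cumulative risk and superefficiency are due to Clarke and Barron (1990) and Barron and Hengartner (1998). For Gaussian data, George, Liang and Xu (2006) and Verdú (2010) relate Kullback–Leibler risk to squared error through the heat equation, and Wu and Verdú (2011) relate Bayes risk to the dimension of the prior. Power priors are classical in shrinkage estimation (Stein, 1981). Averaging over logarithmic scales is standard in fractal geometry (Hochman, 2010). The main new step here is an identity, valid for every exchangeable law, that ties the local risk to the local bias.

Section 2 sets out the assumptions and explains the mechanism. Sections 3 and 4 treat the risks that priors can and cannot attain. Section 5 returns to the median, and Section 6 is a summary.

**2. Preliminaries and heuristics.** The observations lie in a standard Borel space. Let $\Theta\subset\mathbb R^d$ and $B\subset\mathbb R^k$ be closed balls, with $B$ centered at $0$, and let $\Theta_0$ be a closed ball in the interior of $\Theta$. Here $d\ge0$ and $k\ge1$. Write $\psi=(\theta,b)$, $\Xi=\Theta\times B$, and $Pg=\int g\,dP$. The following are assumed throughout, except in Proposition 1.

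ASSUMPTIONS.

A1. For $\psi$ in a neighborhood of $\Xi$, $P_\psi$ has a positive density $f_\psi$ with respect to a fixed $\sigma$-finite measure. The function $\log f_\psi(x)$ is three times continuously differentiable in $\psi$. Its derivatives of orders one to three are bounded by a function $H(x)$ with $\sup_\psi P_\psi e^{\varepsilon H}<\infty$ for some $\varepsilon>0$.

A2. On $\Xi$, the map $\psi\mapsto P_\psi$ is one-to-one and the information matrix $I_\psi$ is nonsingular.

A3. At $b=0$, $I_\psi$ is block diagonal, with blocks $J_\theta$ and the $k\times k$ identity.

Assumption A3 is a choice of coordinates. Taylor's theorem gives, uniformly in $\psi$ as $v\to0$,

$$\begin{aligned}\big\|f_{\psi+v}/f_\psi-1-v\cdot\nabla\log f_\psi\big\|_{L^2(P_\psi)}&=O(|v|^2),\\ K(P_\psi,P_{\psi+v})&=\tfrac12v'I_\psi v+O(|v|^3).\end{aligned}\tag{2.1}$$

Let $\Delta_n=n^{-1/2}\sum_i\nabla\log f_\psi(X_i)$. For each $R$,

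$$\sup_{|u|\le R}\Big|\sum_{i=1}^n\log\frac{f_{\psi+u/\sqrt n}}{f_\psi}(X_i)-u\cdot\Delta_n+\tfrac12u'I_\psi u\Big|\le n^{-1/4}\tag{2.2}$$

outside an event whose $P_\psi$-probability decreases faster than every power of $n$, uniformly in $\psi$. On $\Xi$, Hellinger distance is equivalent to Euclidean distance, and $K(P_\psi,P_{\psi'})\le C|\psi-\psi'|^2$.

A prior $\Pi$ on the set of all distributions gives the data the law $Q_n=\int F^n\,\Pi(dF)$. The Bayes estimate $\hat F_n$ is the conditional law of $X_{n+1}$ given $X_1,\dots,X_n$ under $Q_{n+1}$. It is determined $P_\psi^n$-a.s. when $P_\psi^n\ll Q_n$. Otherwise its risk is taken to be infinite.

Let $Z$ be standard normal in $\mathbb R^k$, with law $\Phi$. For $\gamma\ge0$ define, in terms of Kummer's function,

$$m_\gamma(z)={}_1F_1\big(\tfrac\gamma2;\tfrac k2;\tfrac12|z|^2\big),\qquad \delta_\gamma=\nabla\log m_\gamma.\tag{2.3}$$

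Then $\delta_0=0$ and $\delta_k(z)=z$. For $\gamma>0$, $m_\gamma(z)$ is proportional to $\int e^{z\cdot h-|h|^2/2}|h|^{\gamma-k}dh$, so $\delta_\gamma$ is the generalized Bayes estimate of a normal mean for the density $|h|^{\gamma-k}$. The asymptotic expansion of ${}_1F_1$ gives $\delta_\gamma(z)-z=O(1/|z|)$ for $\gamma>0$. Kummer's equation becomes

$$|\delta_\gamma|^2=\gamma+z\cdot\delta_\gamma-\operatorname{div}\delta_\gamma.\tag{2.4}$$

Put

$$r_\gamma(t)=E|\delta_\gamma(Z+h)-h|^2\quad(|h|=t),\qquad M(\gamma)=\sup_t r_\gamma(t).\tag{2.5}$$

Integrating (2.4) against $\Phi$ gives $r_\gamma(0)=\gamma$. For $\gamma>0$, $r_\gamma(t)\to k$ as $t\to\infty$.

The effect of keeping the prior fixed is easiest to see in coin tossing. Let $R_n(p)$ be the Kullback–Leibler risk of an estimate of a Bernoulli distribution. Let $N_\lambda$ be Poisson with mean $\lambda$, and put $l(\lambda,a)=\lambda\log(\lambda/a)-\lambda+a$. Krichevskiy (1998) studied the rules that estimate $p$ by $(j+\beta)/(n+2\beta)$ after $j$ heads. He showed that the least value of $\lim n\sup_pR_n(p)$ among them is

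$$\beta_0=\min_{\beta>0}\ \sup_{\lambda>0}E\,l(\lambda,N_\lambda+\beta)=0.509\ldots,$$

attained at $\beta=\beta_0$. Braess and Sauer (2004) showed that the least value among all estimates is $1/2$.

PROPOSITION 1. *For every prior on $[0,1]$, the Bayes estimate satisfies $\limsup_n n\sup_pR_n(p)\ge\beta_0$. Equality holds for the $\mathrm{Beta}(\beta_0,\beta_0)$ prior.*

PROOF. Assume that the limit superior is finite. Let $q_n(j)$ be the predictive probability of a head after $j$ heads in $n$ tosses, and put $a_n(j)=nq_n(j)$. The bound on the risk at $p=1/n$ keeps $a_n(j)$ away from $0$ and $\infty$ for each $j$. By exchangeability,

$$q_n(j)\,[1-q_{n+1}(j+1)]=[1-q_n(j)]\,q_{n+1}(j).$$

Take logarithms and sum over $N\le n<N^2$ to obtain

$$\sum_n n^{-1}[a_n(j+1)-a_n(j)]=\log N+O(1).$$

Average over this range with weights proportional to $1/n$. Along a subsequence of $N$, the averages of $a_n(j)$ converge for every $j$, and the limits must be $j+\beta$ for some $\beta>0$. For fixed $\lambda$ and $j_0$,

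$$nR_n(\lambda/n)\ge\sum_{j\le j_0}P\{N_\lambda=j\}\,l(\lambda,a_n(j))-o(1).$$

Average this inequality, use the convexity of $l(\lambda,\cdot)$, and let $j_0\to\infty$. The limit superior is then at least $E\,l(\lambda,N_\lambda+\beta)$ for every $\lambda$. The last assertion is Krichevskiy's. □

Here is the heuristic counterpart for smooth models. With Gaussian data and a prior on the mean, the local Bayes rule is $\nabla U_n$, where

$$U_n(z)=\log\int e^{\sqrt n\,z\cdot b-n|b|^2/2}\,\Pi(db).$$

Treating $n$ as continuous,

$$2n\,\partial_nU_n=z\cdot\nabla U_n-\operatorname{div}\nabla U_n-|\nabla U_n|^2.$$

If the risk stays bounded, so does $U_n(z)-U_n(0)$. The average of the left side over a long range of $\log n$ is therefore free of $z$. By Jensen's inequality, the averaged rule satisfies (2.4) with "$\le$" in place of "$=$". This forces it to shrink at least as much as $\delta_\gamma$. Section 4 makes the argument rigorous, with exchangeability in place of the differential equation.

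**3. Attainable risks.** Let $\nu$ be a positive continuous density on $\Theta$. For $\gamma>0$ let $\Pi_\gamma$ have density proportional to $\nu(\theta)|b|^{\gamma-k}$ on $\Xi$. Under $\Pi_0$, let $\theta$ have density $\nu$ and let $b=0$.

THEOREM 1. *For the prior $\Pi_\gamma$, $\rho_n(\theta,h)-r_\gamma(|h|)\to0$ uniformly for $\theta\in\Theta_0$ and bounded $h$. If $\gamma>0$, the convergence is uniform for $\theta\in\Theta_0$ and $h/\sqrt n\in\frac12B$.*

The proof rests on a lemma of a standard kind, which is needed again in Section 5.

LEMMA 1. *Let $\Pi$ be a prior on $\Xi$, and let $\psi_n\to\psi$ in $\Xi$. Let $\pi_n$ be a multiple of the image of $\Pi$ under $\psi'\mapsto u=\sqrt n(\psi'-\psi_n)$. Suppose that $\pi_n\to\pi$ vaguely and that, for some $R_0\ge1$,*

$$\pi_n\{|u|\le R_0\}=1,\qquad \pi_n\{|u|\le R\}\le CR^C\quad(R\ge R_0).\tag{3.1}$$

*For $\Delta\sim N(0,I_\psi)$, let $\bar u$ be the mean of the probability proportional to $\exp(u\cdot\Delta-\frac12u'I_\psi u)\pi(du)$. Then, under $P_{\psi_n}$, every posterior moment of $|u|$ has bounded expectation, the posterior mean of $u$ converges in law to $\bar u$, and*

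$$2nEK(P_{\psi_n},\hat F_n)\to E\,\bar u'I_\psi\bar u.$$

PROOF. Write $P=P_{\psi_n}$. On $|u|\le R_0$ the likelihood ratio is at least $e^{-V_n}$, where

$$V_n=R_0|\Delta_n|+Cn^{-1}\sum_iH(X_i),\qquad Ee^{V_n}=O(1).\tag{3.2}$$

Hellinger distance is equivalent to Euclidean distance, so local covering numbers are bounded. Hence for $R\ge1$ there is a test of $u=0$ with level at most $Ce^{-cR^2}$ and with error probability at most $e^{-c|u|^2}$ at every $|u|>R$ (Ghosal, Ghosh and van der Vaart, 2000, Theorem 7.1). It follows that

$$\begin{aligned}E\,\Pi(|u|>R\mid X)&\le Ce^{-cR^2}+P\{V_n>\tfrac12cR^2\}+e^{cR^2/2}\int_{|u|>R}e^{-c|u|^2}d\pi_n\\&\le Ce^{-c'R^2}.\end{aligned}\tag{3.3}$$

This bounds the moments. With (2.2) it also gives the convergence of the posterior mean.

Let $W=\Pi(|u|>n^{1/10}\mid X)$. Condition the posterior on $|u|\le n^{1/10}$, and call its mean $u^\circ$ and its predictive distribution $F^\circ$. Write $dF^\circ/dP=e^\ell$. Then $|\ell|\le Cn^{-2/5}H$, and (2.1) gives

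$$K(P,F^\circ)=P(e^\ell-1-\ell)=\frac1{2n}\,u^{\circ\prime}I_{\psi_n}u^\circ+O(n^{-6/5}).$$

The inequality $\log(1+x)\le\sqrt x$ and the Cauchy–Schwarz inequality give

$$-C\sqrt W\le K(P,\hat F_n)-K(P,F^\circ)\le-\log(1-W).$$

By (3.3), both bounds are $o_P(1/n)$. So $2nK(P,\hat F_n)$ converges in law to $\bar u'I_\psi\bar u$. By convexity it is at most $C\,E(|u|^2\mid X)$, and it is therefore uniformly integrable. □

PROOF OF THEOREM 1. It suffices to consider convergent sequences $\psi_n=(\theta_n,h_n/\sqrt n)$ along which $h_n\to h$ or $|h_n|\to\infty$. For $\gamma>0$, $|b|^{\gamma-k}db$ is a doubling measure, so (3.1) holds. For $\gamma=0$ and $h_n\to h$, it holds with $R_0=|h|+2$.

If $h_n\to h$, the limit $\pi$ is proportional to the product of Lebesgue measure in $u_\theta$ and $|u_b+h|^{\gamma-k}du_b$. For $\gamma=0$ the second factor is the point mass at $-h$. By A3, $E\,\bar u'I_\psi\bar u=d+r_\gamma(|h|)$.

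If $|h_n|\to\infty$ and $\gamma>0$, then $\pi$ is a multiple of Lebesgue measure. The limit is $d+k$, and $r_\gamma(|h_n|)\to k$. □

REMARK. Let $(\tilde\theta,\tilde b)$ be the posterior mean under $\Pi_k$. Let $\delta$ be continuous, with $\delta(z)-z$ bounded. Substitute into the model the point of $\Xi$ nearest to

$$\big(\tilde\theta,\ n^{-1/2}\delta(\sqrt n\,\tilde b)\big).\tag{3.4}$$

By Lemma 1 and (2.1), this estimate has $\rho_n(\theta,h)\to E|\delta(Z+h)-h|^2$, uniformly for $\theta\in\Theta_0$ and bounded $h$. So every such rule $\delta$ is available to a statistician who is not bound to one prior.

**4. Unattainable risks.** The main result places no condition on the prior.

THEOREM 2. *Let $\Pi$ be any prior on the set of all distributions, and let $r$ be the risk profile of its Bayes estimate. If $r(0)<\infty$, there is a $\gamma\in[0,r(0)]$ such that*

$$r(t)\ge r_\gamma(t)\qquad\text{for all }t\ge0.$$

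We first solve the limiting problem to which the theorem will be reduced. Let $\Lambda_t(z)$ be the average of $e^{h\cdot z-t^2/2}$ over the sphere $|h|=t$. It is a nondecreasing function of $|z|$, and $E\Lambda_t(Z)=1$. Regarding $\Lambda_t$ and $m_\beta$ as functions of the radius inside the integral, put

$$\varphi_{\beta,t}(z)=m_\beta(z)^2\int_{|z|}^\infty\frac{\Lambda_t'(y)}{m_\beta(y)^2}\,dy\ \ge0,\qquad\beta>0.\tag{4.1}$$

This function is locally Lipschitz. Since $\delta_\beta(z)-z$ is bounded, both it and its gradient grow at most exponentially. For $z\ne0$,

$$\nabla\varphi_{\beta,t}=2\varphi_{\beta,t}\,\delta_\beta-\nabla\Lambda_t.\tag{4.2}$$

LEMMA 2. *Let $D$ be a random vector in $\mathbb R^k$, defined jointly with $Z$. Let $a$ be a finite measure on $\mathbb R^k$ with $a(\cdot)\ge E[|D|^2;Z\in\cdot\,]$. Suppose that*

$$\int\varphi\,da=E[D\cdot\nabla\varphi(Z)]\quad\text{for all }\varphi\in C_c^\infty\text{ with }E\varphi(Z)=0.\tag{4.3}$$

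*Put $\gamma=a(\mathbb R^k)$ and*

$$S(t)=\int\Lambda_t\,da-2E[D\cdot\nabla\Lambda_t(Z)]+t^2.$$

*Then $S(t)\ge r_\gamma(t)$. Moreover, for every $\beta>0$,*

$$S(t)\ge r_\beta(t)+(\gamma-\beta)\big(1-E\varphi_{\beta,t}(Z)\big).\tag{4.4}$$

PROOF. The difference of the two sides of (4.3) is a linear functional on $C_c^\infty$ that vanishes whenever $E\varphi(Z)$ does. It is therefore a multiple of $E\varphi(Z)$. Cutoff functions increasing to $1$ identify the multiple as $\gamma$. Thus

$$\int\varphi\,da=\gamma E\varphi(Z)+E[D\cdot\nabla\varphi(Z)].\tag{4.5}$$

Since $D$ is square integrable, mollification and cutoff extend (4.5) to nonnegative, locally Lipschitz $\varphi$ such that $\varphi$ and $\nabla\varphi$ grow at most exponentially. The choice $\varphi=\Lambda_t$ gives

$$S(t)=\gamma+t^2-E[D\cdot\nabla\Lambda_t(Z)].\tag{4.6}$$

Next take $\varphi=\varphi_{\beta,t}$, and suppress the argument $Z$. By (4.2), (4.5) and the lower bound on $a$,

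$$\begin{aligned}E[D\cdot\nabla\Lambda_t]&=2E[\varphi\,D\cdot\delta_\beta]-\int\varphi\,da+\gamma E\varphi\\&\le E[\varphi|\delta_\beta|^2]-E[\varphi|D-\delta_\beta|^2]+\gamma E\varphi.\end{aligned}$$

Therefore

$$S(t)\ge\gamma(1-E\varphi)+t^2-E[\varphi|\delta_\beta|^2].\tag{4.7}$$

By (2.4) and integration by parts, the pair $D=\delta_\beta(Z)$, $da=|\delta_\beta|^2d\Phi$ satisfies the hypotheses, with total mass $\beta$. For this pair $S=r_\beta$, and (4.7) is an equality. Subtracting that equality from (4.7) gives (4.4).

If $\gamma>0$, take $\beta=\gamma$. If $\gamma=0$, then $D=0$ and $S(t)=t^2=r_0(t)$. □

Equation (4.6) is the identity mentioned in the introduction. On average, the risk at $h$ equals the risk at $0$ minus the inner product of $h$ with the bias at $h$.

PROOF OF THEOREM 2. We construct a pair $(D,a)$ as in Lemma 2, with $a(\mathbb R^k)\le r(0)$ and $S\le r$. Throughout, $N\le n\le N^2$ and $N\to\infty$. Constants do not depend on $n$, $N$ or $\theta\in\Theta_0$.

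*(a) Truncation and moment bounds.* Fix $\theta$ and write $P=P_{\theta,0}$. Let $\sigma=\sigma_\theta$ and $s=s_\theta$ be the scores for $\theta$ and $b$ at $(\theta,0)$, and put

$$U_n=n^{-1/2}\sum_i\sigma(X_i),\qquad Z_n=n^{-1/2}\sum_i s(X_i).$$

Choose $n_0$ so that $\rho_n(\theta,0)\le C$ for all $n\ge n_0$ and $\theta\in\Theta_0$.

Let $L_n$ be the density of the absolutely continuous part of $Q_n$ with respect to $P^n$. It is positive and symmetric in the observations, and $EL_n\le1$. As a function of $x_{n+1}$, the ratio $L_{n+1}/L_n$ is the $P$-density of the absolutely continuous part of $\hat F_n$. Hence

$$E(L_n/L_{n_0})\le1,\qquad E\log(L_n/L_{n_0})\ge-C\log n,$$

and so $E|\log(L_n/L_{n_0})|\le C\log n$. Put $\lambda=\exp\{-(\log N)^2\}$. By Markov's inequality, for each $\theta$,

$$\max_{N\le n\le N^2}P^n\{L_n<\sqrt\lambda\}\to0.\tag{4.8}$$

Define

$$Y_n=\log(L_n+\lambda),\qquad \ell_n(x)=Y_{n+1}(X_1,\dots,X_n,x)-Y_n.$$

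Then $e^{\ell_n}$ is the density of the absolutely continuous part of

$$\tilde F_n=(1-\omega_n)\hat F_n+\omega_nP,\qquad\omega_n=\lambda/(L_n+\lambda).$$

By (4.8), $n\omega_n\to0$ in probability. By convexity, for any $P'$ in the model,

$$K(P',\tilde F_n)\le K(P',\hat F_n)+\omega_nK(P',P).\tag{4.9}$$

Put

$$A_n=2nK(P,\tilde F_n)=-2nP\ell_n,\qquad D_n=\sqrt n\,P(s\ell_n),\qquad T_n=\sqrt n\,J_\theta^{-1}P(\sigma\ell_n).$$

By (4.9), $EA_n\le d+\rho_n(\theta,0)$. Since $Pe^{\ell_n}\le1$ and $e^y-1-y\ge y^2/(2+2|y|)$,

$$nP\frac{\ell_n^2}{1+|\ell_n|}\le A_n.\tag{4.10}$$

We have $Y_n\ge-(\log N)^2$ and $Ee^{Y_n}\le2$. So $Y_n$ and $\ell_n(X_{n+1})$ have $L^q$ norms $O((\log N)^2)$ for every $q$. Let $\|\cdot\|$ denote the norm of $L^2(P)$. Splitting at $|\ell_n|=n^{1/10}$ and using (4.10) gives

$$E\|\ell_n\|^2=O(n^{-9/10}).\tag{4.11}$$

If $g$ is a linear combination of the scores with $\|g\|=1$, then (4.10) and the Cauchy–Schwarz inequality give $n(Pg\ell_n)^2\le A_nP[g^2(1+|\ell_n|)]$. Maximizing over $g$,

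$$|D_n|^2+T_n'J_\theta T_n\le A_n(1+C\|\ell_n\|).\tag{4.12}$$

In particular, Hölder's inequality shows that $E|D_n|^{4/3}$ is bounded.

*(b) The consequence of exchangeability.* Write $s_*=s(X_{n+1})$. Then

$$Z_{n+1}=Z_n+\frac{s_*}{\sqrt n}-\frac{Z_n}{2n}+O\big(n^{-3/2}(|Z_n|+|s_*|)\big),\tag{4.13}$$

and all moments of $Z_n$ and $s_*$ are bounded. Let $w$ be a smooth vector field with compact support. Because $Y_{n+1}$ is symmetric,

$$E[Y_{n+1}\,Z_{n+1}\cdot w(Z_{n+1})]=\sqrt{n+1}\,E[Y_{n+1}\,s_*\cdot w(Z_{n+1})].$$

Substitute $Y_{n+1}=Y_n+\ell_n(X_{n+1})$ and expand by (4.13). On the right, $Y_n$ contributes $E[Y_n\operatorname{div}w(Z_n)]$, since $s_*$ is independent of the first $n$ observations and has mean zero and identity covariance. The term $\ell_n$ contributes $E[D_n\cdot w(Z_n)]$. On the left, $n+1$ may be replaced by $n$. By (4.11) and the moment bounds, each error is $O(n^{-9/20})$. Thus

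$$E\big[Y_n\{Z_n\cdot w(Z_n)-\operatorname{div}w(Z_n)\}\big]=E[D_n\cdot w(Z_n)]+O(n^{-9/20}).\tag{4.14}$$

Now let $\varphi\in C_c^\infty$ and put $c_n=E[Y_n\varphi(Z_n)]$. Then

$$c_{n+1}-c_n=E[Y_n\{\varphi(Z_{n+1})-\varphi(Z_n)\}]+E[\ell_n(X_{n+1})\varphi(Z_{n+1})].$$

Expand the first term to second order and the second term to first order. This gives

$$\begin{aligned}2n(c_{n+1}-c_n)={}&E\big[Y_n\{\operatorname{div}\nabla\varphi(Z_n)-Z_n\cdot\nabla\varphi(Z_n)\}\big]\\&-E[A_n\varphi(Z_n)]+2E[D_n\cdot\nabla\varphi(Z_n)]+O(n^{-9/20}).\end{aligned}$$

By (4.14) with $w=\nabla\varphi$,

$$2n(c_{n+1}-c_n)=E[D_n\cdot\nabla\varphi(Z_n)-A_n\varphi(Z_n)]+O(n^{-9/20}).\tag{4.15}$$

Suppose that $E\varphi(Z)=0$. The product of $\varphi$ and the normal density has integral zero, so it is the divergence of a smooth field with compact support. Equivalently, $\varphi=z\cdot w-\operatorname{div}w$ for some smooth $w$ with compact support. Then (4.14) shows that $c_n$ is bounded. Divide (4.15) by $n$ and sum:

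$$\sum_{N\le n<N^2}\frac1n\,E[D_n\cdot\nabla\varphi(Z_n)-A_n\varphi(Z_n)]=O(1).\tag{4.16}$$

*(c) Passage to the limit.* Choose $n$ from $\{N,\dots,N^2-1\}$ with probabilities proportional to $1/n$. Independently choose $\theta$ uniformly from $\Theta_0$, and then draw the data from $P_{\theta,0}$. Write $E_N$ for the resulting expectation.

By (4.11) and (4.12), there is a subsequence of $N$ along which $(\theta,U_n,Z_n,T_n,D_n)$ converges in law to some $(\theta,U,Z,T,D)$. We may also assume that the measures $E_N[A_n;Z_n\in\cdot\,]$ converge vaguely to a measure $\alpha$. Given $\theta$, the vectors $U$ and $Z$ are independent, with laws $N(0,J_\theta)$ and $\Phi$. Fatou's lemma gives

$$\alpha(\mathbb R^k)\le d+r(0),\qquad\alpha(\cdot)\ge E[|D|^2+T'J_\theta T;\ Z\in\cdot\,].\tag{4.17}$$

We claim that

$$E[T'J_\theta T\mid Z]\ge d.\tag{4.18}$$

This is trivial for $d=0$. For $d>0$ we adapt the argument that superefficiency is confined to null sets; see van der Vaart (1998, Chapter 8).

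Let $\hat f_n$ be the density of the absolutely continuous part of $\hat F_n$ with respect to the dominating measure. It does not depend on $\theta$. Put

$$T_n^*(\theta)=2\sqrt n\,J_\theta^{-1}\int\sigma_\theta\,\big(\hat f_n^{1/2}-f_{\theta,0}^{1/2}\big)f_{\theta,0}^{1/2}.$$

The function $2(e^{\ell_n/2}-1)-\ell_n$ is nonnegative. Its $P$-integral is at most $A_n/2n$, and its norm is at most $4+\|\ell_n\|$. Splitting at $H=n^{1/4}$ shows that its integral against $\sigma$ is $o_P(n^{-1/2})$. Also, the squared Hellinger distance between $\tilde F_n$ and $\hat F_n$ is at most $2\omega_n=o_P(1/n)$. Hence $T_n^*(\theta)=T_n+o_P(1)$.

Fix $v\in\mathbb R^d$ and let $\theta'=\theta+v/\sqrt n$. The Hellinger distance from $\hat F_n$ to $P$ is $O_P(n^{-1/2})$, and $\theta\mapsto f_{\theta,0}^{1/2}$ is continuously differentiable in $L^2$. Therefore

$$T_n^*(\theta')=T_n^*(\theta)-v+o_P(1).$$

By A3, evaluating $Z_n$ at $\theta'$ in place of $\theta$ changes it by $o_P(1)$. The laws of $(n,\theta')$ and $(n,\theta)$ differ by $o(1)$ in total variation. Thus (2.2) and Le Cam's third lemma give, for bounded continuous $g$,

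$$Eg(\theta,Z,T)=E\big[g(\theta,Z,T-v)\,e^{v\cdot U-v'J_\theta v/2}\big].$$

By (4.17), $T$ is square integrable. It follows that

$$E\big[T(e^{v\cdot U-v'J_\theta v/2}-1)\mid\theta,Z\big]=v.$$

Letting $v\to0$ along the coordinate axes gives $E[T\cdot U\mid\theta,Z]=d$. Since $E[U'J_\theta^{-1}U\mid\theta,Z]=d$, the Cauchy–Schwarz inequality proves (4.18).

Put $a=\alpha-d\,\Phi$. By (4.17) and (4.18),

$$a(\cdot)\ge E[|D|^2;Z\in\cdot\,],\qquad a(\mathbb R^k)\le r(0).$$

Average (4.16) over $\theta$, divide by $\sum1/n\sim\log N$, and use the uniform integrability of $D_n$. This gives (4.3) with $\alpha$ in place of $a$. The two versions agree because $E\varphi(Z)=0$. So Lemma 2 applies to $(D,a)$.

*(d) The risk at local alternatives.* Let $|h|=t$ and $P'=P_{\theta,h/\sqrt n}$. By (2.1),

$$\begin{aligned}2nK(P',\tilde F_n)&=2nK(P',P)-2nP'\ell_n\\&=t^2+A_n-2h\cdot D_n+O(\|\ell_n\|+n^{-1/2}).\end{aligned}\tag{4.19}$$

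The likelihood ratio of $P'^n$ to $P^n$ has bounded second moment. So after multiplication by $2n$ and averaging over $n$ and $\theta$, the last term of (4.9) has expectation $o(1)$ under $P'$.

The loss (4.19) is nonnegative. Its expectation therefore does not increase if we multiply it by the indicator of the event (2.2), and by $\chi(Z_n)$ for some $\chi\in C_c^\infty$ with $0\le\chi\le1$. On that event the likelihood ratio is $(1+o(1))e^{h\cdot Z_n-t^2/2}$. After this substitution the indicator can be removed, because the second moment of the loss grows only polynomially in $n$.

Average over $n$, $\theta$ and the sphere $|h|=t$, and pass to the limit. We obtain

$$d+r(t)\ge\int\chi\Lambda_t\,d\alpha+E\big[\chi(Z)\{t^2\Lambda_t(Z)-2D\cdot\nabla\Lambda_t(Z)\}\big].$$

Letting $\chi\uparrow1$ gives $r(t)\ge S(t)$. The pair $(D,a)$ does not depend on $t$, so Lemma 2 completes the proof. □

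COROLLARY 1. *Let $0\le\gamma\le k$. Among all priors with $r(0)\le\gamma$, the least value of $\sup_tr(t)$ is $M(\gamma)$, and $\Pi_\gamma$ attains it. If $k=1$, every prior with $r(0)\le1$ satisfies*

$$r(3)-1\ \ge\ 0.28\,\big(1-r(0)\big).\tag{4.20}$$

PROOF. Apply (4.4) to the pair $D=\delta_\gamma(Z)$, $da=|\delta_\gamma|^2d\Phi$. It shows that $\gamma\mapsto r_\gamma(t)$ has a supporting line at each $\beta>0$. Hence $M$ is convex on $(0,\infty)$. Since $M\ge k=M(k)$ and $M(0)=\infty$, $M$ is nonincreasing on $[0,k]$. The first assertion now follows from Theorems 1 and 2.

For $k=\beta=1$ we have $m_1(z)=e^{z^2/2}$. Put

$$G(z)=e^{-z^2/2}\int_0^ze^{y^2/2}dy=\int_0^\infty e^{-y^2/2}\sin(zy)\,dy.$$

Fubini's theorem gives

$$E\varphi_{1,t}(Z)=E[\Lambda_t'(Z)G(Z)]=t\,EG(Z+t)=t\,e^{-t^2/4}\int_0^{t/2}e^{y^2}dy.$$

At $t=3$ this equals $1.2847\ldots$. By (4.4), $r_\gamma(3)\ge1+0.28(1-\gamma)$ for $0\le\gamma\le1$. Theorem 2 gives (4.20). □

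COROLLARY 2. (1) *If $0<\gamma<k$ and $M(\gamma)>k$, some estimate of the form (3.4) has $r(0)<\gamma$ and $\sup_tr(t)<M(\gamma)$. The condition $M(\gamma)>k$ holds for all $0<\gamma<k$ if $k\le2$, and for all small $\gamma>0$ whatever the value of $k$.*

(2) *If $k=1$, there are estimates with $r(0)=1-\varepsilon$ and $\sup_tr(t)\le1+(\pi/8+o(1))\varepsilon^2$ as $\varepsilon\to0$.*

PROOF. (1) Let $\mathcal H$ consist of $0$ and the points $h$ with $r_\gamma(|h|)=M(\gamma)$. It is compact, because $r_\gamma(t)\to k$. For bounded continuous $w$, the risk of $\delta_\gamma+\eta w$ at $h$ is

$$r_\gamma(|h|)+2\eta\,\mathcal Lw(h)+O(\eta^2),\qquad\mathcal Lw(h)=E[(\delta_\gamma(Z+h)-h)\cdot w(Z+h)].$$

The remainder is uniform in $h$, and $\mathcal Lw$ is bounded and continuous.

Suppose that no $\mathcal Lw$ is strictly negative on $\mathcal H$. By the Hahn–Banach theorem, some probability $\pi$ on $\mathcal H$ then has $\int\mathcal Lw\,d\pi=0$ for all $w$. This makes $\delta_\gamma$ the posterior mean for $\pi$, which is impossible because $\delta_\gamma$ is unbounded. So some $\mathcal Lw$ is negative on a neighborhood of $\mathcal H$. Outside that neighborhood $r_\gamma$ is bounded away from $M(\gamma)$. For small $\eta>0$, use $\delta_\gamma+\eta w$ in (3.4).

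If $k\le2$, the rule $\delta(z)=z$ is admissible (Stein, 1956), so $r_\gamma(0)<k$ forces $M(\gamma)>k$. For any $k$, $\delta_\gamma\to0$ pointwise as $\gamma\to0$, and Fatou's lemma gives $M(\gamma)\to\infty$.

(2) Use $\delta(z)=\operatorname{sign}(z)(|z|-\tau)_+$ in (3.4). Its risk is at most $1+\tau^2$, by Stein's unbiased risk formula. Its risk at $0$ is $E(|Z|-\tau)_+^2=1-\tau\sqrt{8/\pi}+O(\tau^2)$. □

For example, with $k=1$ a gain of $0.1$ costs every prior at least $0.028$. Soft thresholding at $\tau=0.066$ obtains that gain for less than $0.0044$.

COROLLARY 3. *Let $\delta$ be an admissible, orthogonally equivariant estimate of the mean $h$ of $Z+h$, with finite quadratic risk $r_\delta(|h|)$. A prior with $r\le r_\delta$ exists if and only if $\delta=\delta_\gamma$ a.e. for some $\gamma\ge0$.*

PROOF. If such a prior exists, Theorem 2 gives $r_\gamma\le r_\delta$ for some $\gamma$. Unless $\delta=\delta_\gamma$ a.e., the rule $(\delta+\delta_\gamma)/2$ is then strictly better than $\delta$. The converse is Theorem 1. □

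Every admissible rule of the limit problem is generalized Bayes (Brown, 1971). Corollary 3 shows how little of this survives when a single prior must serve for all $n$. Even the linear rule $\delta(z)=cz$ with $0<c<1$ cannot be matched.

**5. The median.** Let $d=k=1$ and $f_{\theta,b}(x)=g_b(x-\theta)$. Here the $g_b$ are continuous Lebesgue densities on the line, and $g_0$ is the density of the guess $\alpha_0$. Write $J=J_\theta$. The median of $P_{\theta,b}$ is $\theta+\mu(b)$. We assume that $\mu$ is continuously differentiable, with $\mu(0)=0$ and $\kappa=\mu'(0)\ne0$.

For an example, take $g_0$ standard normal and $g_b\propto g_0e^{bs}$. Let $s$ be smooth, odd and bounded, with bounded derivatives, and let $Es(Z)^2=1$, $E[Zs(Z)]=0$ and $E[s(Z)\operatorname{sign}Z]\ne0$.

THEOREM 3. *Let the prior on $\Xi$ be $w(\theta,b)\,d\theta\,\Gamma(db)$. Suppose that $w$ is positive and continuous, and that $\Gamma[-2x,2x]\le C\,\Gamma[-x,x]$ for all $x>0$. Let $\hat m_n$ be the posterior mean of the median. Then, uniformly for $\theta\in\Theta_0$ and bounded $h$,*

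$$nE_{\theta,h/\sqrt n}\big(\hat m_n-\theta-\mu(h/\sqrt n)\big)^2=J^{-1}+\kappa^2\rho_n(\theta,h)+o(1).\tag{5.1}$$

*Consequently, if $0\le\gamma\le1$ and the left side of (5.1) is asymptotically at most $J^{-1}+\kappa^2\gamma$ at $h=0$, then its limiting local maximum is at least $J^{-1}+\kappa^2M(\gamma)$. Both quantities are understood as in (1.2). The prior $\Pi_\gamma$ attains the bound.*

PROOF. Let $\theta_n\to\theta$ and $h_n\to h$. The doubling condition gives (3.1) with $R_0=|h|+2$. Along a subsequence, $\pi_n$ converges vaguely to the product of Lebesgue measure and a measure in $u_b$. In Lemma 1, $\bar u_\theta$ is then $N(0,J^{-1})$ and independent of $\bar u_b$. Hence $\rho_n(\theta_n,h_n)\to E\bar u_b^2$.

The posterior moments are bounded and $\mu$ is continuously differentiable. So the left side of (5.1) tends to $E(\bar u_\theta+\kappa\bar u_b)^2=J^{-1}+\kappa^2E\bar u_b^2$. This proves (5.1), and Corollary 1 gives the rest. □

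Formula (5.1) also holds for the median of the estimate (3.4), by the same calculation. The comparisons of Corollary 2 therefore apply to the median. Doss asked in addition for consistency far from the guess. For a large class of distributions this can be had at no further cost.

PROPOSITION 2. *For each $\gamma>0$ there is a prior with the following two properties.*

(1) *Its Kullback–Leibler risk and its mean squared error for the median exceed those of $\Pi_\gamma$ by at most $o(1/n)$, uniformly on $\Xi$.*

(2) *The posterior of the median is a.s. consistent at every $F$ that has a unique median and finite divergence $K(F,\mathcal C)$ from the standard Cauchy law $\mathcal C$.*

PROOF. Consider the nonconstant positive step functions with finitely many steps, rational values and rational breakpoints. Multiply each by the Cauchy density and normalize, to get densities $q_1,q_2,\dots$ with medians $\mu_1,\mu_2,\dots$. Truncating and approximating $dF/d\mathcal C$ shows that $\inf_jK(F,q_j)=0$ whenever $K(F,\mathcal C)<\infty$.

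Each $q_j$ has a jump. By compactness there is therefore $c_j>0$ with $\int(q_jf_\psi)^{1/2}\le e^{-c_j}$ on $\Xi$. Add to $\Pi_\gamma$ an atom of size $w_j>0$ at each $q_j$, where

$$(1+\mu_j^2)\,w_j^{1/4}\le2^{-j}e^{-1/c_j},$$

and normalize. Every Kullback–Leibler neighborhood of $F$ now has positive prior mass. By the theorem of Schwartz (1965), the posterior concentrates a.s. on every weak neighborhood of $F$. This gives (2).

Let $O_j$ be the posterior odds of $q_j$ against the component $\Pi_\gamma$. Balls of radius $n^{-1/2}$ centered in $\Xi$ have $\Pi_\gamma$-mass at least $cn^{-C}$. So (3.2) and the Cauchy–Schwarz inequality give

$$E_\psi\sum_j(1+\mu_j^2)O_j^{1/4}\le Cn^C\sum_j2^{-j}e^{-1/c_j-nc_j/2}\le Cn^Ce^{-\sqrt{2n}}.$$

The atoms increase the Kullback–Leibler loss by at most $\log(1+\sum O_j)\le4\sum O_j^{1/4}$. The square of the change in $\hat m_n$ is at most $C\sum(1+\mu_j^2)\min(1,O_j)$. This gives (1). □

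Theorem 2 covers all priors, while Theorem 3 does not. The last result shows that some restriction is unavoidable: if only the median is scored, a prior on discrete distributions can imitate any bounded symmetric estimate. Such a prior reads the sample size from the number of distinct observations. A related mechanism produces inconsistency in Freedman and Diaconis (1983).

PROPOSITION 3. *Let $t_n(X_1,\dots,X_n)$ be uniformly bounded estimates, symmetric in the observations. There is a prior on discrete distributions for which $\sup_{\psi\in\Xi}E_\psi(\hat m_n-t_n)^2=o(1/n)$.*

PROOF. Choose $j\ge2$ with probability $w_j$, and then a standard normal vector $y\in\mathbb R^j$. Let $B_j=\{y:\min_iy_i\le t_j(y)<\max_iy_i\}$. If $y\notin B_j$, let $F$ be the point mass at $t_j(y)$. If $y\in B_j$, let $F$ put mass $\varepsilon_j\in(0,\frac12)$ on an extra atom at $t_j(y)$. Spread half of the remaining mass equally over the $y_i\le t_j(y)$, and half over the other $y_i$. In both cases the median of $F$ is $t_j(y)$.

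Let $G_n$ be the event that $j=n$, $y\in B_n$, and each of the atoms $y_1,\dots,y_n$ is drawn exactly once. On $G_n$ the median equals $t_n(X)$. The law of $X$ restricted to $G_n$ has density at least $w_n(4n)^{-n}$ times the standard normal density on $B_n$.

If $j<n$, or if an atom is drawn twice, then $X$ lies in a fixed Lebesgue null set. All remaining cases have total probability at most $nw_n\varepsilon_n+\sum_{j>n}w_j$. So the integral over $B_n$, against the standard normal law, of the posterior probability of $G_n^c$ is at most

$$(4n)^n\Big(n\varepsilon_n+w_n^{-1}\sum_{j>n}w_j\Big).$$

This can be made to decrease as fast as we please. For each $n$ the laws $P_\psi^n$ form a compact set in total variation, so they are uniformly absolutely continuous with respect to the normal law. Also $P_\psi^n(B_n^c)$ is exponentially small, uniformly in $\psi$. The expected posterior probability of $G_n^c$ can therefore be made $O(n^{-2})$ uniformly on $\Xi$. All the medians are bounded, and the result follows. □

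**6. Summary.** A prior that is used at every sample size links the estimates at different sample sizes, and this limits the local risks that it can have. Under Kullback–Leibler loss, and for departures within a smooth finite-dimensional model, the limit has been found exactly. No prior, however large its support, improves on the family $\Pi_\gamma$. Whenever the price of a gain is positive and finite, a statistician who may tune the estimate to $n$ pays strictly less.

For the median, the same bound holds for doubling priors on a family with one shape parameter. It is attained by $\Pi_\gamma$, and for $\gamma>0$ also by a nonparametric modification that is consistent at a large class of distributions. Priors on discrete distributions can evade the bound for the median, though not the bound for the distribution itself.

Two questions are not settled here. The first is the exact trade-off for a single functional, when the prior lives on a smooth model with $k\ge2$ and the risk is maximized over the whole model. The second is whether Theorem 2 remains true for other losses, such as squared Hellinger distance.

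## REFERENCES

ARMSTRONG, T. B., KLINE, P. and SUN, L. (2025). Adapting to misspecification. *Econometrica* **93**.

BARRON, A. and HENGARTNER, N. (1998). Information theory and superefficiency. *Ann. Statist.* **26** 1800–1825.

BICKEL, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics* 511–528. Academic Press, New York.

BICKEL, P. J. (1984). Parametric robustness: Small biases can be worthwhile. *Ann. Statist.* **12** 864–879.

BRAESS, D. and SAUER, T. (2004). Bernstein polynomials and learning theory. *J. Approx. Theory* **128** 187–206.

BROWN, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42** 855–903.

CLARKE, B. S. and BARRON, A. R. (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inform. Theory* **36** 453–471.

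DOSS, H. (1985). Bayesian nonparametric estimation of the median; Part II: Asymptotic properties of the estimates. *Ann. Statist.* **13** 1445–1464.

FREEDMAN, D. and DIACONIS, P. (1983). On inconsistent Bayes estimates in the discrete case. *Ann. Statist.* **11** 1109–1118.

GEORGE, E. I., LIANG, F. and XU, X. (2006). Improved minimax predictive densities under Kullback–Leibler loss. *Ann. Statist.* **34** 78–91.

GHOSAL, S., GHOSH, J. K. and VAN DER VAART, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28** 500–531.

HÁJEK, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **1** 175–194.

HJORT, N. L. (2026). Estimation in moderately misspecified models. arXiv:2603.24632.

HOCHMAN, M. (2010). Dynamics on fractals and fractal distributions. arXiv:1008.3731.

HODGES, J. L. and LEHMANN, E. L. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* **23** 396–407.

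KRICHEVSKIY, R. E. (1998). Laplace's law of succession and universal encoding. *IEEE Trans. Inform. Theory* **44** 296–303.

SCHWARTZ, L. (1965). On Bayes procedures. *Z. Wahrsch. verw. Gebiete* **4** 10–26.

STEIN, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1** 197–206.

STEIN, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

VAN DER VAART, A. W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press.

VAN ERVEN, T., GRÜNWALD, P. and DE ROOIJ, S. (2012). Catching up faster by switching sooner: A predictive approach to adaptive estimation with an application to the AIC–BIC dilemma. *J. Roy. Statist. Soc. Ser. B* **74** 361–417.

VERDÚ, S. (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inform. Theory* **56** 3712–3720.

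WU, B., WEINSTEIN, E. N., SALEHI, S., WANG, Y. and BLEI, D. M. (2024). Adaptive nonparametric perturbations of parametric models with generalized Bayes. arXiv:2412.10683.

WU, Y. and VERDÚ, S. (2011). MMSE dimension. *IEEE Trans. Inform. Theory* **57** 4857–4879.

YANG, Y. (2005). Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. *Biometrika* **92** 937–950.
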